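# How Many Game Changers Does Quidditch Need? One Golden Snitch Is Within a Factor 2e of Any Item Menu

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Lu, Guo and Kong tune the score of one special item, the Golden Snitch, to maximize the audience's expected surprise in a model of Quidditch. We ask how much more a designer can obtain from many special items. As in their model, each round ends the game with probability $q$ and is won by the weaker team with a known probability $p\le 1/2$. We let the value of each non-final round be drawn independently from an arbitrary finite menu. For all $p$ and $q$, no menu gives more than $2e$ times the surprise of the best single Snitch. For $p<1/2$, no menu gives surprise above $4p(1-p)/(1-2p)$, however long the game lasts. Extra items do help. In the limit $q\to0$, the best improvement factor is asymptotically between $1.5$ and $1.51$ as $p\to0$, and between $1.04$ and $1.36$ as $p\uparrow1/2$.

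## 1 Introduction

A match between unequal teams can lose its audience long before it ends. Designers respond with valuable items that keep a comeback possible. Quidditch has one, the Golden Snitch. Esports offer a whole range of objectives, from frequent small ones to rare decisive ones.

Huang, Lu, Guo and Kong [1] study how to set the score of a single such "Game Changer". Their objective is the overall surprise [2], the total distance traveled by the audience's belief about the winner. In their Quidditch model every other item is worth one point.

This leaves most of the designer's freedom unused. One could add a second item, much rarer and more valuable than a goal, then a third, and so on. If each scale contributed its own comebacks, the surprise would grow without bound as the game got longer. We show that this cannot happen between unequal teams, and we measure what the extra items can add.

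**This paper.** Section 2 extends the Quidditch model to a menu of items. The menu does not depend on the time or the score, and the weaker team takes every item with the same probability $p$. Section 3 compares the best menu with the best single Snitch for all parameters. Section 4 sharpens the comparison for long games.

**Results overview.** Let $q$ be the probability that a round ends the game. Call the ratio of the best menu's surprise to the best single Snitch's surprise the *gain*.

- **General case.** The gain is at most $2e$ for all $0<p\le1/2$ and $0<q<1$. We determine both optima up to this factor.
- **Unbalanced match-up.** When $q\to0$ and then $p\to0$, the gain is asymptotically between $3/2$ and $(3+e^{-4})/2<1.51$. A menu of rapidly increasing values beats the optimum of [1] by 50%, and no menu beats it by 51%.
- **Near-balanced match-up.** When $q\to0$ and then $p\uparrow1/2$, the gain is asymptotically between $2e/(3\sqrt3)>1.04$ and $e/2<1.36$.

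### 1.1 Related Work

The closest work is [1], which gives a closed form for the surprise with one Snitch and an upper bound on the optimal score. Huang et al. [3] optimize a final bonus in a game with a fixed number $n$ of rounds. In that game, a bonus equal to the expected lead makes each round decisive with probability of order $n^{-1/2}$, so the surprise has order $\sqrt n$. Our bound therefore relies on the random ending. Neither paper optimizes over the values of the other rounds.

Mertens and Zamir [4] maximize total variation over all bounded martingales, and Backhoff-Veraguas and Beiglböck [5] optimize an entropy criterion over win martingales. In our setting, the martingale property gives the bound $\sqrt{p(1-p)/q}$ by Cauchy–Schwarz. This diverges as $q\to0$.

Siegmund-Schultze and von Weizsäcker [6] prove that any random walk crosses a given level at time $n$ with probability $O(n^{-1/2})$. We borrow their idea of comparing a sum of two independent copies with their difference, in a form due to Dong, Li and Li [7] (see also [8]). An example with rapidly increasing steps also appears in [6]. Summing their crossing bound over $1/q$ rounds again gives order $q^{-1/2}$. We remove this growth through an exact identity for biased walks stopped at a geometric time.

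We also use Russo's formula [9], known in sports through Morris's importance of a point [10], and the fact that a fair monotone rule cannot help the weaker side [11].

## 2 Problem Statement: Quidditch with a Menu

Fix $0<p\le1/2$ and $0<q<1$. A *menu* is a pair $(\nu,x)$, where $\nu$ is a finitely supported probability distribution on $[0,\infty)$ and $x\ge0$.

Rounds are independent. With probability $q$, a round offers the Snitch, which is worth $x$ and ends the game. Otherwise it offers an item whose value is drawn from $\nu$. Gryffindor takes whatever is offered with probability $p$, and Slytherin takes it otherwise. The higher total wins, and ties go to the team that caught the Snitch. The audience knows the parameters and sees each round's item and taker together. The model of [1] is $\nu=\delta_1$.

### 2.1 Optimization Goal

Let $B_i$ be the probability that Gryffindor wins, given the first $i$ rounds. Define
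$$\mathrm{Surp}(\nu,x)=\mathrm E\sum_i|B_i-B_{i-1}|,$$
$$\mathrm{One}(p,q)=\sup_x\mathrm{Surp}(\delta_1,x),\qquad \mathrm{Opt}(p,q)=\sup_{\nu,x}\mathrm{Surp}(\nu,x).$$
For $\nu=\delta_1$ only $\lfloor x\rfloor$ matters, so $\mathrm{One}$ is the optimum studied in [1]. We write
$$\gamma=1-2p,\qquad \lambda=\frac{1-q}{q},\qquad \kappa=\sqrt{1-4p(1-p)(1-q)^2},\qquad r=\frac{1-q}{\kappa},\qquad y=\gamma r.$$
We have $\kappa^2=(1-q)^2\gamma^2+q(2-q)$ and $\kappa\ge\gamma$. Hence
$$1-y^2=\frac{q(2-q)}{\kappa^2},\qquad y\le1-q.\tag{1}$$
In particular, $r\le1/\gamma$ when $p<1/2$.

### 2.2 Time-homogeneous Markov Chain

The state is Gryffindor's score minus Slytherin's. Let $S$ be the state just before the Snitch is caught. Let $S'$ be an independent copy of $S$, and put
$$Z=S+S',\qquad D=S-S'.$$
If the Snitch appears in state $\delta$, Gryffindor wins with probability
$$H(\delta)=p\,\mathbf 1\{\delta\ge-x\}+(1-p)\,\mathbf 1\{\delta>x\}.$$
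The belief in state $\delta$ is the nondecreasing function $b(\delta)=\mathrm EH(\delta+S')$. The initial belief is $\omega=\mathrm EH(S)$.

Let $\mu$ be the restriction of $\lambda\nu$ to $(0,\infty)$. It records the expected number of items of each positive value. Conditioning on the first round gives, for bounded $f$,
$$\mathrm Ef(S)-f(0)=\int\mu(dw)\,\mathrm E\big[pf(S+w)+(1-p)f(S-w)-f(S)\big].\tag{2}$$

For $\nu=\delta_1$, solving this recurrence as in [1] gives, for integers $m\ge0$,
$$\Pr[S=-m]=\frac q\kappa\beta^m,\qquad \Pr[S=m]=\frac q\kappa\hat\beta^m,\qquad \beta=\frac{2(1-p)(1-q)}{1+\kappa},\qquad\hat\beta=\frac{p\beta}{1-p}.$$
Here $\beta\hat\beta=(1-\kappa)/(1+\kappa)$. Summing geometric series yields
$$\Pr[S<0]-\Pr[S>0]=\frac{\beta-\hat\beta}{1-\beta\hat\beta}=y,\qquad \Pr[Z=-m]=\frac{q^2}{\kappa^2}\Big(m+\frac1\kappa\Big)\beta^m.\tag{3}$$
The formula for $\Pr[Z=m]$ has $\hat\beta$ in place of $\beta$.

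### 2.3 Method Overview

**Step 1 (Upper bound).** An item of value $w$ matters only when $Z$ lies in certain intervals of length $w$. We bound the probability of each by $\Pr[|D|<w]$. Identity (2) then controls the sum over all items at once.

**Step 2 (One Snitch).** We use (3) to find a Snitch score within a factor $2e$ of this bound.

**Step 3 (Long games).** For small $p$, the surprise is governed by whether one item outweighs all the others. For $p$ near $1/2$, it is governed by the derivative of $\omega$, which we bound by Fourier inversion.

## 3 Results for All Match-ups

**Theorem 3.1 (Main theorem).** For all $0<p\le1/2$ and $0<q<1$,
$$\frac{p(1+r)}e\le\mathrm{One}(p,q)\le\mathrm{Opt}(p,q)\le2p(1+r).$$
In particular, $\mathrm{Opt}(p,q)\le2e\cdot\mathrm{One}(p,q)$. If $p<1/2$, then $\mathrm{Opt}(p,q)\le4p(1-p)/(1-2p)$.

Sections 3.1 and 3.2 prove the upper bound, and Section 3.3 proves the lower bound.

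### 3.1 Surprise

Define
$$U=\int\mu(dw)\,\mathrm E[H(Z+w)-H(Z)],\qquad U^-=\int\mu(dw)\,\mathrm E[H(Z)-H(Z-w)],$$
$$F=\mathrm E\big[H(S)(1-H(Z))\big].$$

**Claim 3.2.** The non-final rounds generate expected surprise $pU+(1-p)U^-$. Moreover, $\mathrm{Surp}=2pU+2F$ and $0\le F\le\omega\le p$.

*Proof.* The expected number of visits to state $\delta$ is $\Pr[S=\delta]/q$. In a non-final round the belief can rise only when Gryffindor scores. The expected total rise in these rounds is therefore
$$p\int\mu(dw)\,\mathrm E[b(S+w)-b(S)]=pU.$$
Likewise, their expected total fall is $(1-p)U^-$. The expected rise in the final round is $\mathrm E[H(S)(1-b(S))]=F$. The belief is a martingale, so its expected total variation is twice its expected total rise.

To see that $\omega\le p$, condition on the number of rounds and the item values. The winner is then a monotone Boolean function of the takers, symmetric between the teams. Its mean $f(p)$ satisfies $f(1/2)=1/2$. The Efron–Stein inequality and Russo's formula give $f(1-f)\le p(1-p)f'$. Thus $\log\frac f{1-f}-\log\frac p{1-p}$ is nondecreasing and vanishes at $1/2$. Hence $f(p)\le p$ for $p\le1/2$. ∎

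### 3.2 Expected Number of Decisive Items

The next claim is a half-open version of an inequality in [7]. We include a proof by the method of [6].

**Claim 3.3.** If $J$ is a half-open interval of length $w>0$, then $\Pr[Z\in J]\le\Pr[|D|<w]$.

*Proof.* We prove this for any discrete law of $S$. By truncation, we may assume finite support. Consider the symmetric kernel
$$k(s,t)=\mathbf 1\{|s-t|<w\}-\mathbf 1\{s+t\in J\}.$$
Let $\sigma$ minimize $\sum_{s,t}k(s,t)\sigma(s)\sigma(t)$ among distributions on the given finite set, and suppose that the minimum is negative. By the first-order conditions, $\sum_tk(s,t)\sigma(t)$ equals this minimum for every $s$ in the support of $\sigma$. For all such $s$,
$$\sigma(J-s)>\sigma\big((s-w,s+w)\big).$$
Choose $s$ in the support to maximize the right side. The interval $J-s$ has positive mass, so it contains a support point $t$. Then $J-s\subset(t-w,t+w)$, which contradicts the choice of $s$. ∎

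**Claim 3.4.** For every menu, $\int\mu(dw)\Pr[|D|<w]\le r$.

*Proof.* Apply (2) to $f(s)=\operatorname{sgn}(s-S')$ and average over $S'$. Since $D$ is symmetric, $\mathrm E\operatorname{sgn}D=0$ and
$$\mathrm E\operatorname{sgn}(D+w)=-\mathrm E\operatorname{sgn}(D-w)=\Pr[-w<D\le w].$$
We obtain the identity
$$\gamma\int\mu(dw)\Pr[-w<D\le w]=\Pr[S<0]-\Pr[S>0].\tag{4}$$

The right side is largest when $\nu=\delta_1$. Indeed, condition on the number of items and their values, and pair each assignment of items to teams with the opposite assignment. A pair contributes at most the absolute difference of its two probabilities. Unit values attain this for every pair.

By (3), the right side of (4) is at most $y=\gamma r$. This proves the claim for $p<1/2$. Continuity in $p$ gives it for $p=1/2$. ∎

The function $z\mapsto H(z+w)-H(z)$ is a convex combination of two indicators of half-open intervals of length $w$. Claims 3.3 and 3.4 therefore give $U\le r$. Claim 3.2 then gives $\mathrm{Surp}\le2p(1+r)$. The last statement of Theorem 3.1 follows from $r\le1/\gamma$.

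### 3.3 A Good Single Snitch

Let $\nu=\delta_1$ and let $x$ be an integer. Then
$$U=\lambda\big(p\Pr[Z=-x-1]+(1-p)\Pr[Z=x]\big),\qquad U^-\ge\lambda p\Pr[Z=-x].\tag{5}$$
For $x=0$, equations (1) and (3) give
$$U=r(1-y^2)\,\frac{(1-p)(1+2p(1-q))}{2-q}.$$
The fraction is at least $1/2$, because twice its numerator minus its denominator is $\gamma-(1-q)\gamma^2\ge0$. So for all $p$ and $q$,
$$\mathrm{Surp}(\delta_1,0)\ge pr(1-y^2).\tag{6}$$

For general $x$, put $s=1-\beta$, $c=s/\kappa$ and $h=q/(\kappa s)=\Pr[S\le0]$. The definition of $\beta$ and (3) give
$$\lambda\Pr[Z=-m]=rh(sm+c)\beta^m,\qquad c+s=1-y+\frac q\kappa,\qquad 2h=1+y+\frac q\kappa.\tag{7}$$
By (1), $q/\kappa\le\kappa(1-y)$. Since $c+s=c(1+\kappa)$ and $q/\kappa=hs$, we obtain
$$s\le c\le1-y,\qquad h=1-\frac{c-s}{2(1-s)}.\tag{8}$$
We distinguish three cases.

**Case 1: $r\le e-1$.** As $x\to\infty$, the surprise tends to $2p(1-p)\ge p\ge p(1+r)/e$.

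**Case 2: $r>e-1$ and $y\le0.64$.** Here $1-y^2>0.59>1/(e-1)>(1+1/r)/e$, so (6) suffices.

**Case 3: $r>e-1$ and $y>0.64$.** Now $c<0.36$, $s\le c/r<0.22$ and $h>0.82$. By (8),
$$he^{c-s}\ge\big(1-\tfrac23(c-s)\big)(1+c-s)\ge1.$$
Put $\rho=r(1-ps)$. Since $rs\le c$, we have $\rho\ge r-0.18>1$. By (5) and (7), the non-final rounds contribute at least $ph\rho(sx+c)\beta^x$.

When $-x\le S\le0$, the catcher wins, and the final round contributes $p(1-b(S))+(1-p)b(S)\ge p$. This event has probability $h(1-\beta^{x+1})$. Therefore
$$\mathrm{Surp}(\delta_1,x)\ge ph\,(1+f(x)),\qquad f(x)=\big(\rho(sx+c)-\beta\big)\beta^x.$$

On the real line, $f$ first increases and then decreases. For $x_0=(\beta+\beta/\rho-c)/s>0$ we have $f(x_0)=f(x_0+1)=\rho\beta^{x_0+1}$. Using $\beta^{\beta/s}\ge1/e$ and $\beta^{-1/s}\ge e$,
$$f(\lceil x_0\rceil)\ge\rho e^{-1-1/\rho}e^{c-s}\ge\frac{\rho-1}e\,e^{c-s}.$$
Thus
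$$\frac{\mathrm{One}(p,q)}p\ge0.82+\frac{r-1.18}e\ge\frac{1+r}e.$$
This completes the proof of Theorem 3.1. ∎

## 4 Long Games

**Theorem 4.1.** For $0<p<1/2$, the limits $\mathrm{One}(p)=\lim_{q\to0}\mathrm{One}(p,q)$ and $\mathrm{Opt}(p)=\lim_{q\to0}\mathrm{Opt}(p,q)$ exist. Their ratio $G(p)=\mathrm{Opt}(p)/\mathrm{One}(p)$ satisfies the following bounds.

- **Unbalanced:** $\displaystyle\frac32\le\liminf_{p\to0}G(p)\le\limsup_{p\to0}G(p)\le\frac{3+e^{-4}}2.$
- **Near-balanced:** $\displaystyle\frac{2e}{3\sqrt3}\le\liminf_{p\uparrow1/2}G(p)\le\limsup_{p\uparrow1/2}G(p)\le\frac e2.$

### 4.1 Continuous Time

Let items arrive as a Poisson process with intensity $\mu$ per unit time, and let $X_t$ be the resulting score difference. Let $T,T'$ be independent exponential times of mean one, and put $\Gamma=T+T'$, which has density $te^{-t}$. A Poisson count at an exponential time is geometric, so $(S,Z)$ has the law of $(X_T,X_\Gamma)$.

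The surprise thus depends only on $p$, $\mu$ and $x$. When $q$ decreases, we can preserve $\mu$ by adding items of value zero. Hence $\mathrm{Opt}(p)$ exists and equals $\sup_q\mathrm{Opt}(p,q)$.

We need two facts about changing $p$ with $(\mu,x)$ fixed. Russo's formula gives $d\omega/dp=U+U^-+\Pr[|S|\le x]$, where the last term comes from the Snitch. Equation (2) with $f=b$ gives $\mathrm EH(Z)-\omega=pU-(1-p)U^-$. Together,
$$\frac{d\omega}{dp}=\frac{U+\omega-\mathrm EH(Z)}{1-p}+\Pr[|S|\le x].\tag{9}$$

A *tent of half-width $\ell$* is a function $\varphi(z)=(1-|z-z_0|/\ell)_+$. A subscript $\gamma$ indicates the gap $1-2p$ under which a quantity is computed.

**Claim 4.2.** For such a tent and $0<\gamma\le\gamma'\le1$,
$$|\mathrm E_{\gamma'}\varphi(Z)-\mathrm E_\gamma\varphi(Z)|\le2\,\frac{\gamma'-\gamma}{\gamma'}\,\Pr\nolimits_\gamma[|D|<\ell].$$

*Proof.* The characteristic function of $S$ is $\chi_\gamma=1/(1+a+i\gamma v)$, where
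$$a(\xi)=\int(1-\cos\xi w)\,\mu(dw)\ge0,\qquad v(\xi)=\int\sin\xi w\,\mu(dw).$$
Hence $|\chi_{\gamma'}|\le|\chi_\gamma|$, and
$$|\chi_{\gamma'}-\chi_\gamma|=(\gamma'-\gamma)\,|v\chi_{\gamma'}\chi_\gamma|\le\frac{\gamma'-\gamma}{\gamma'}|\chi_\gamma|.$$
It follows that $|\chi_{\gamma'}^2-\chi_\gamma^2|\le2\frac{\gamma'-\gamma}{\gamma'}|\chi_\gamma|^2$. The centered tent is the Fourier transform of a probability measure, the Fejér kernel. Integrate the last inequality against this measure. The integral of $|\chi_\gamma|^2$ is $\mathrm E_\gamma(1-|D|/\ell)_+\le\Pr_\gamma[|D|<\ell]$. ∎

### 4.2 Menus That Beat One Snitch

**The single Snitch.** Fix $p<1/2$, take $\nu=\delta_1$, and let $q\to0$. Then $r\to1/\gamma$ and $y\to1$. By (8), $c,s\to0$ and $h\to1$, so $-sS$ converges in law to $T$. Also, $\lambda\Pr[Z=x]\to0$ uniformly in $x\ge0$, because $\hat\beta\le p/(1-p)<1$.

Along any sequence with $sx\to t\in[0,\infty]$, equations (5) and (7) and the definition of $F$ give
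$$U\to\frac p\gamma te^{-t},\qquad F\to p\Pr[T<t]-p^2\Pr[\Gamma<t].$$
The surprise therefore tends to $2p(1-p)\big(1-e^{-t}+\frac{2p}\gamma te^{-t}\big)$. This is maximized at $t=1/(2p)$, which corresponds to the score $\frac1{2q}\big(\frac{1-p}p-1\big)$ found in [1]. By compactness of $[0,\infty]$,
$$\mathrm{One}(p)=2p(1-p)\Big(1+\frac{2p}\gamma e^{-1/(2p)}\Big).$$
In particular, $\mathrm{One}(p)\sim2p$ as $p\to0$, and $\mathrm{One}(p)\sim1/(2e\gamma)$ as $p\uparrow1/2$.

**Rapidly increasing values.** Take $x=0$ and $\nu$ uniform on $\{k,k^2,\dots,k^k\}$. Fix $q$ and let $k\to\infty$. Let $N$ be the number of items in $S$ and $S'$ together, so $\Pr[N=n]=(n+1)q^2(1-q)^n$. Among any fixed number of items, the largest exceeds the sum of the rest with probability tending to one. In the limit, its taker wins.

The additional item in the definition of $U$ is the largest with probability $\mathrm E\frac1{N+1}=q$. So $U\to\lambda q(1-p)$. For $F$, the largest item must belong to $S'$, which has probability $(1-q^2)/2$. So $F\to p(1-p)(1-q^2)/2$. Letting $q\to0$ gives
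$$\mathrm{Opt}(p)\ge3p(1-p).$$

**Rare goals.** Choose $q_0$ for which $y=1/\sqrt3$. This is possible because $y$ moves continuously from $1$ to $0$ as $q$ moves from $0$ to $1$. For $q<q_0$, a menu with values $0$ and $1$ reproduces the unit-goal game at $q_0$. By (6),
$$\mathrm{Opt}(p)\ge\frac{2p}{3\sqrt3\,\gamma}.$$

These two menus prove the lower bounds in Theorem 4.1.

### 4.3 Unbalanced Match-ups

In this subsection, $o(1)$ tends to zero with $p$, uniformly in $(\mu,x)$. Let $A_t$ be the total value of all items up to time $t$. Thus $-A_t$ is the score difference when $p=0$.

**Claim 4.3.** For $\tau\in\{T,\Gamma\}$ we have $\Pr[X_\tau\in J]=\Pr[-A_\tau\in J]+o(1)$, uniformly over half-lines $J$.

*Proof.* Write $X=X^+-X^-$. The two scores are independent and distributed as $(A_{pt})_t$ and $(A_{(1-p)t})_t$. The laws of $(1-p)\tau$ and $\tau$ differ by $O(p)$ in total variation. It therefore suffices to compare $X_\tau$ with $-X^-_\tau$.

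Put $\ell=X^+_{1/\sqrt p}$. With probability $1-o(1)$ we have $\tau\le1/\sqrt p$, and so $X^+_\tau\le\ell$. In that case a disagreement requires $X^-_\tau$ to lie in a half-open interval of length $\ell$, determined by $J$ and $\ell$.

For $\tau=T$, restart the process and the exponential clock on first entering this interval. The probability of ending in it is then seen to be at most $\Pr[X^-_T<\ell]$. The same bound holds for $\Gamma$, by conditioning on one of the two independent summands of $X^-_\Gamma$.

The increments of $X^-$ over consecutive periods of length $\sqrt p/(1-p)$ are independent copies of $\ell$. The chance that $\ell$ strictly exceeds $n$ of them is at most $1/(n+1)$. So
$$\Pr[X^-_T<\ell]\le\frac{n\sqrt p}{1-p}+\frac1{n+1}.$$
Take $n=\lceil p^{-1/4}\rceil$. ∎

Call an item *dominant* if its value exceeds $x$ plus the total value of all other items. Let $I(t)$ be the probability that there is a dominant item at time $t$, and let $K(t)=\Pr[A_t\le x]$. Then $I+K\le1$, and $K$ is nonincreasing. At most one item is dominant, so the Mecke formula gives $I(t)=t\int\mu(dw)\Pr[A_t+x<w]$. Hence
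$$\mathrm EI(T)=\int\mu(dw)\Pr[A_\Gamma+x<w].$$

**Claim 4.4.** $U\le\mathrm EI(T)+o(1)$.

*Proof.* Fix $m>0$. Write $\mu=\mu_1+\mu_2$, where $\mu_1$ consists of the largest values up to total mass $m$, splitting an atom if needed. If $\mu$ has mass less than $m$, take $\mu_2=0$.

We have $\mathrm EH(Z+w)\le p+\Pr[Z+w>x]$. By Claim 4.3, $\mu_1$ contributes at most $\mathrm EI(T)+m\cdot o(1)$ to $U$.

By Claims 3.3 and 3.4, $\mu_2$ contributes at most $pr+\int\mu_2(dw)\Pr[x-w<Z\le x]$. The indicator of $(x-w,x]$ is at most twice the tent of half-width $w$ centered at $x-w/2$. Claim 4.2 with $\gamma'=1$ gives
$$\Pr[x-w<Z\le x]\le2\Pr[A_\Gamma<3w/2]+8p\Pr[|D|<w].$$
If $A_\Gamma<3w/2$, at most one item has value at least $w$. With $u=\mu([w,\infty))$, this has probability
$$\frac1{(1+u)^2}+\frac{2u}{(1+u)^3}\le\frac3{(1+u)^2}.$$
The $\mu_2$-integral of this bound is at most $\int_m^\infty3(1+u)^{-2}du\le3/m$. So $\mu_2$ contributes at most $9pr+6/m$, where $r\le1/\gamma$. Let $p\to0$ and then $m\to\infty$. ∎

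By (9), the two claims and $\omega\le p$, we have $d\omega/dp\le\mathrm E[I(T)+K(T)]+o(1)$. Integrating from $0$ gives the same bound for $\omega/p$.

With probability $\frac p2\mathrm EI(\Gamma)$, there is a dominant item at time $\Gamma$ that arrived before $T$ and went to Gryffindor. On this event $H(S)=H(Z)=1$. Since $\mathrm EI(\Gamma)=\mathrm E[TI(T)]$, we get $F\le\omega-\frac p2\mathrm E[TI(T)]$.

Put $\phi(t)=(2-t/2)_+$. Using $I\le1-K$,
$$\frac{\mathrm{Surp}}{2p}\le\mathrm E\big[(2-T/2)I(T)+K(T)\big]+o(1)\le\mathrm E\phi(T)+\mathrm E\big[K(T)(1-\phi(T))\big]+o(1).$$
Here $\mathrm E\phi(T)=(3+e^{-4})/2>1$. Since $K$ is nonincreasing and $1-\phi$ is nondecreasing, the last expectation is at most $\mathrm EK(T)\,(1-\mathrm E\phi(T))\le0$. This proves the unbalanced upper bound.

### 4.4 Near-balanced Match-ups

We first bound the change of $\omega$ over an interval of gaps. We then show that $U$ varies slowly, which turns this into a bound at each gap. All constants are independent of $(\mu,x)$.

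**Claim 4.5.** For $0<\gamma\le\gamma'\le2\gamma<1$,
$$\omega_\gamma-\omega_{\gamma'}\le\tfrac14\log(\gamma'/\gamma)+O(\gamma^{1/4}).$$

*Proof.* Let $Y_t$ be the score process for $p=1/2$, and let $V=\pm x$ be an independent Snitch score with a uniform sign. For $\eta\in\{\gamma,\gamma'\}$, we obtain the game with gap $\eta$ by handing each of Gryffindor's prizes to Slytherin independently with probability $\eta$.

If $\mu$ has mass at most $\gamma^{-1/2}$, nothing changes hands with probability $1-O(\sqrt\gamma)$, and the claim follows. Otherwise write $\mu=\mu_1+\mu_2$, where $\mu_1$ has mass $\gamma^{-1/2}$ and lives on $[w_0,\infty)$, and $\mu_2$ lives on $(0,w_0]$. Put
$$d=\int w\,\mu_2(dw),\qquad\sigma^2=\int w^2\mu_2(dw),\qquad\ell=\max\{w_0,\gamma^{1/4}\sigma\}.$$

With probability $1-O(\sqrt\gamma)$, neither the Snitch nor a $\mu_1$-item changes hands. Given $T$, the transferred $\mu_2$-items lower the score difference by an amount with mean $\eta dT$ and variance $2\eta\sigma^2T$. By Chebyshev's inequality, this amount is within $\ell$ of $\eta dT$ with probability $1-O(\sqrt\gamma)$.

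We use the following concentration inequality [12, Chapter III]. If $Y$ is compound Poisson with Lévy measure $\Pi$, then
$$\sup_z\Pr[|Y-z|\le\ell]\le C\Big(\int\min\{1,w^2/\ell^2\}\,\Pi(dw)\Big)^{-1/2},$$
where $C$ is absolute. For $Y_t$ the integral is at least $t\gamma^{-1/2}$. This follows from $\mu_1$ if $\ell=w_0$, and from $\mu_2$ otherwise. Since $\mathrm ET^{-1/2}<\infty$,
$$\omega_\eta=\Psi(\eta d)+O(\gamma^{1/4}),\qquad\text{where }\Psi(\theta)=\Pr[Y_T+V>\theta T].$$

For $\theta>0$, the variable $Y_T+V-\theta T$ has no atoms. Its characteristic function is $\cos(x\xi)/(1+a(\xi)+i\theta\xi)$. Fourier inversion gives
$$\Psi(\theta)=\frac12-\frac1\pi\int_0^\infty\frac{\theta\cos(x\xi)}{(1+a(\xi))^2+\theta^2\xi^2}\,d\xi.$$
The $\theta$-derivative of the integrand is bounded in absolute value by $1/(1+\theta^2\xi^2)$. Differentiate, and substitute $u=\theta\xi$ and $\alpha(u)=1+a(u/\theta)\ge1$:
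$$-\theta\Psi'(\theta)=\frac1\pi\int_0^\infty\cos\Big(\frac{xu}\theta\Big)\frac{\alpha(u)^2-u^2}{(\alpha(u)^2+u^2)^2}\,du.$$
By Claim B.1, this is at most $1/4$. Integrate $-\Psi'$ from $\gamma d$ to $\gamma'd$. ∎

**Claim 4.6.** For each integer $L\ge2$ there is a constant $C_L$ such that, whenever $0<\gamma\le\gamma'\le(1+1/L)\gamma\le1/2$,
$$|U_{\gamma'}-U_\gamma|\le\frac{18}{L\gamma}+C_L.$$

The proof is in Appendix A.

Since $\gamma U\le1$, equation (9) gives $d\omega/dp\ge2U-4$. Take $\gamma'=(1+1/L)\gamma$ and integrate, using $dp=-d\gamma/2$. Claims 4.5 and 4.6 yield
$$\frac\gamma L\Big(U_\gamma-\frac{18}{L\gamma}-C_L-2\Big)\le\omega_\gamma-\omega_{\gamma'}\le\frac1{4L}+O(\gamma^{1/4}).$$
Also $\mathrm{Surp}\le U+1$ by Claim 3.2. Letting $\gamma\to0$ and then $L\to\infty$ gives
$$\limsup_{p\uparrow1/2}\gamma\,\mathrm{Opt}(p)\le\frac14.$$
Together with $\mathrm{One}(p)\sim1/(2e\gamma)$, this completes the proof of Theorem 4.1. ∎

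## 5 Conclusion and Discussion

Tuning one Snitch captures a constant fraction of the surprise available from any fixed menu of items. In long and very unbalanced games, a richer menu adds about one half. In long and nearly balanced games, it adds less.

We have not found the exact worst-case gain, which lies between $3/2$ and $2e$. Theorem 4.1 suggests $3/2$ as a candidate. The exact constants in its two limits also remain open.

Our proofs use a memoryless ending and a menu that ignores the time and the score. They do not cover the MOBA model of [1], in which a reward changes the odds of later fights. It would be interesting to know whether one Game Changer is approximately optimal there too.

## A Proof of Claim 4.6

We replace the intervals in $U$ by tents and then apply Claim 4.2. The constant $C_L$ may change from line to line. Throughout, $1/4\le p\le1/2$.

Let $g$ be the indicator of an open or closed upper half-line with endpoint $z_0$. Define $U^g$ as $U$ with $g$ in place of $H$. Claims 3.3 and 3.4 give $U^g\le1/\gamma$. The quantity $U$ is a mixture of two such terms, whose weights change by at most $\gamma/2$ between the two gaps. It suffices to prove the claim for $U^g$.

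Divide the values into bins $\mathcal B_j=[w_j,w_{j+1})$, where $w_j=(1+\frac1{2L})^j$ for $j\in\mathbb Z$. Fix $t>0$, and put $m_j=t\mu(\mathcal B_j)$ and $\theta_j=1-e^{-m_j}$. Let $Q_j$ be the supremum, over closed intervals of length $w_{j+1}$, of the probability that the contribution to $X_t$ from outside bin $j$ lies in the interval.

**Step 1 (Different scales).** We show that $\sum_j\theta_jQ_j\le C_L$. Choose $n=n(L)$ with $w_{j+n}\ge3w_{j+1}$. Pick one item from each occupied bin among $j+n,j+2n,\dots$, and condition on everything except the takers of these items.

Each picked value is at least three times the previous one. Two different assignments of them therefore give scores at least $3w_{j+1}$ apart. At most one assignment lands in a given interval of length $w_{j+1}$, and each taker has probability at most $3/4$. Averaging over which bins are occupied,
$$Q_j\le\prod_{k\ge1}\big(1-\theta_{j+kn}/4\big).$$
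By telescoping, the sum of $\theta_jQ_j$ over each residue class modulo $n$ is at most $4$.

**Step 2 (Shifts within one scale).** Fix $j$ with $m_j>0$. Let $\Sigma_i$ be the partial sums of independent values drawn from $\mu$ conditioned on $\mathcal B_j$, with $\Sigma_0=0$. For $0\le i<2L$, let
$$E_i=\{g(X_t+\Sigma_{i+1})>g(X_t+\Sigma_i)\},\qquad a_{ji}=\Pr[E_i].$$
Then $U^g=\int_0^\infty e^{-t}\sum_jm_ja_{j0}\,dt$.

Let $N_j$ count Gryffindor's items in bin $j$. It is Poisson with mean $pm_j$. Adding $i$ independent such items changes the law of the configuration by the density
$$R_i=\frac{N_j(N_j-1)\cdots(N_j-i+1)}{(pm_j)^i}.$$
Thus $a_{ji}=\mathrm E[R_i\Delta(X_t)]$, where $\Delta(z)=\mathrm E[g(z+\Sigma_1)-g(z)]$. The function $\Delta$ takes values in $[0,1]$ and vanishes outside an interval of length $w_{j+1}$.

Split according to whether $|R_i-1|\le1/L$. On the complement, condition on the items of bin $j$. This gives
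$$|a_{ji}-a_{j0}|\le\frac{a_{j0}}L+Q_j\min\{2,\,L\operatorname{Var}R_i\}.$$
Since $\operatorname{Var}R_i=\sum_{k=1}^i\binom ik^2k!\,(pm_j)^{-k}\le C_L/m_j$ when $m_j\ge1$, we obtain
$$m_j|a_{ji}-a_{j0}|\le\frac{m_ja_{j0}}L+C_L\theta_jQ_j.\tag{10}$$

**Step 3 (Tents).** Let $\varphi_j$ be the tent with support $[z_0-2Lw_j,z_0]$. For $i\le2L$ we have $iw_j\le\Sigma_i\le(i+1)w_j$. So the disjoint events $E_i$ cover $\{\varphi_j(X_t)>0\}$, and on $E_i$ the value $\varphi_j(X_t)$ is within $2/L$ of $\varphi_j(z_0-iw_j)$. These last values sum to $L$ over $0\le i<2L$. Hence
$$\Big|\frac{\mathrm E\varphi_j(X_t)}L-a_{j0}\Big|\le\frac{4a_{j0}}L+2\max_i|a_{ji}-a_{j0}|.$$
Multiply by $m_j$, use (10) and Step 1, and integrate against $e^{-t}$. At both gaps,
$$|\widetilde U-U^g|\le\frac6{L\gamma}+C_L,\qquad\text{where }\widetilde U=\frac1L\sum_j\mu(\mathcal B_j)\,\mathrm E\varphi_j(Z).\tag{11}$$

Finally, partition the line into half-open cells of length $w$, with masses $\sigma_k$ under the law of $S$. Then
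$$\Pr[|D|<Lw]\le\sum_{|k-l|\le L}\sigma_k\sigma_l\le(2L+1)\sum_k\sigma_k^2\le(2L+1)\Pr[|D|<w].$$
Claims 4.2 and 3.4 now give
$$|\widetilde U_{\gamma'}-\widetilde U_\gamma|\le\frac{2(2L+1)}{L^2}\sum_j\mu(\mathcal B_j)\Pr\nolimits_\gamma[|D|<w_j]\le\frac6{L\gamma}.$$
Combining this with (11) at both gaps proves the claim. ∎

## B An Integral Inequality

**Claim B.1.** For every $z\ge0$ and every measurable function $\alpha\ge1$,
$$\int_0^\infty\cos(zu)\,\frac{\alpha(u)^2-u^2}{(\alpha(u)^2+u^2)^2}\,du\le\frac\pi4.$$

*Proof.* Unmarked integrals are over $(0,\infty)$. Let $g(u)=(1-u^2)/(1+u^2)^2$, with positive and negative parts $g_+$ and $g_-$. Let $M(u)=g(u)$ for $u\le1/\sqrt3$, and $M(u)=1/(8u^2)$ otherwise.

As a function of $\alpha^2$, the fraction in the claim increases up to $3u^2$ and then decreases to zero. It therefore lies in $[-g_-(u),M(u)]$. The integral is at most
$$\frac12\int\cos(zu)(M-g_-)\,du+\frac12\int|\cos(zu)|(M+g_-)\,du.\tag{12}$$

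For the first term, write $M-g_-=g+(M-g_+)$. We have $\int\cos(zu)g(u)\,du=\frac\pi2ze^{-z}$. The function $M-g_+$ is nonnegative, has integral $3\sqrt3/8-1/2<0.15$, and equals $1/(8u^2)$ for $u\ge1$. Also
$$\int_1^\infty\frac{1-\cos zu}{u^2}\,du\ge\frac{(\pi z-z^2)_+}2,$$
because the integral over $(0,\infty)$ is $\pi z/2$ and the integrand is at most $z^2/2$. So the first term of (12) is at most
$$0.075+\frac\pi4ze^{-z}-\frac{(\pi z-z^2)_+}{32}.$$

For the second term, direct integration gives
$$\int(M+g_-)^2(1+u^2)\,du=\frac\pi3+\frac{3\sqrt3}{32}-\frac14<0.9596,\qquad\int\frac{\cos^2(zu)}{1+u^2}\,du=\frac\pi4(1+e^{-2z}).$$
By Cauchy–Schwarz and AM–GM, the second term is at most $0.4341\sqrt{1+e^{-2z}}\le0.438+0.19e^{-2z}$.

It remains to bound
$$f(z)=0.513+0.19e^{-2z}+\frac\pi4ze^{-z}-\frac{(\pi z-z^2)_+}{32}.$$

- On $[0,1]$, the inequality $e^{-z}\le1-z/2$ gives $f''\le-0.4(2-z)e^{-z}+1/16<0$. Since $f(0.6)<0.7813$ and $|f'(0.6)|<0.003$, the tangent line at $0.6$ gives $f<0.784$.
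- On $[1,2]$, we have $f\le0.513+0.026+0.289-0.066=0.762$.
- On $[2,\infty)$, we have $f\le0.513+0.004+0.213=0.730$.

All three bounds are below $\pi/4$. ∎
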